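# Mutual Exclusion Beyond Selectors in Bayes Nets: Order-Dependent Hidden States Can Be Exponentially More Compact

Claude

*Autonomous unpublished manuscript*

## Abstract

A selector variable can be added cheaply to a polytree, because messages need only be conditioned on a few events such as "the selection lies in this subtree". The meaning of such an event depends on a set of variables, and not on the order in which they are visited. We show that some exploitable forms of mutual exclusion cannot be handled in this way without subtraction.

We define *voting selectors*. For a fixed group size, belief updating and belief revision with one such selector take polynomial time, without subtraction, whenever the rest of the network has bounded treewidth and bounded domains. For an explicit voting selector on $n$ binary variables, the constraint "nothing is selected" can be encoded along every variable order by hidden variables with $(n+1)^6$ states. If the meaning of a hidden variable may depend only on the set of variables preceding it, then $2^{\Omega(n^{1/4})}$ states are necessary.

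The lower bound is unconditional. It separates any-order from commutative read-once algebraic branching programs with nonnegative coefficients. It also separates deterministic two-pass insertion-only streaming from deterministic adaptive linear sketching, for a total function.

## 1. Introduction

A variable adjacent to most of a Bayes network usually ruins exact inference. Domshlak and Shimony [7] found an exception: a *selector*, which forces at most one node at a time, can be attached to a polytree while keeping belief updating linear. Their messages are conditioned on aggregate events that say in which part of the network the selection lies. They end by asking whether forms of mutual exclusion other than selectors can be exploited.

Several other global constraints can be attached to any network of bounded treewidth. These include cardinality and parity constraints, short tables and decision trees (see [3, 6]). They are all handled in the same way. Each set of variables is summarized by a state, such as a count or the index of a context, and the meaning of the state does not depend on how the network arranges the variables inside the set. We call such states *order-independent*. If every exploitable constraint had few order-independent states, then the aggregate events of [7], suitably generalized, would be a complete method.

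Our main result is that this is false, by an exponential margin. Let the variables be the $n$ points of a finite plane, and let a line be selected when it contains more than about three quarters of the points that are switched on. At most one line can be selected. We show that the event "no line is selected" can be tracked on every tree with polynomially many states, but that order-independent states for it must number $2^{\Omega(n^{1/4})}$. The lower bound allows the states to be random, and it holds for every distribution whose support is this event. In particular, the constraint is not a small mixture of selectors, counters and contexts.

The lower bound concerns representations by hidden variables, whose weights are nonnegative. This restriction is necessary, since the probability that no line is selected can also be found by subtracting the probabilities of the individual lines from 1. Subtraction does not yield a Bayes network, however, and it is unavailable in the max-product computation used for belief revision.

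Section 2 defines voting selectors and order-independence. Section 3 gives the algorithm, and Section 4 proves the lower bound. Consequences and related work are discussed in Section 5. Supporting proofs appear in the Appendix.

## 2. Problem Definition

Let $\mathcal B$ be a Bayes network over discrete variables. *Belief updating* asks for the marginals of all variables given conjunctive evidence. *Belief revision* asks for a most probable complete assignment given the evidence.

Among the variables are $n$ binary *actions* $Y_1,\dots,Y_n$. We identify an assignment to them with the set $y\subseteq V=\{1,\dots,n\}$ of actions taken.

**Voting selectors.** Fix a *group size* $d\ge2$. Let $\mathcal H$ be a family of $N$ nonempty subsets of $V$, called *rules*, any two of which share fewer than $d$ elements. Rule $H$ *fires* on $y$ if

$$2\,|y\setminus H|<\lfloor |y|/d\rfloor. \tag{1}$$

The rules are mutually exclusive, as Lemma 1 will show. The *voting selector* $S(y)$ is the rule that fires, or $\perp$ if none does.

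In the network, $S$ is a deterministic child of all the actions. It may be observed, and it may have children of its own, for instance nodes whose values it forces. Treewidth always refers to the moral graph of $\mathcal B\setminus\{S\}$.

Our main example is the *line selector*. Here $p$ is prime, $V=\mathbb F_p^2$, and the rules are the non-vertical lines $\{(c,\alpha c+\beta):c\in\mathbb F_p\}$. Thus $d=2$ and $N=n=p^2$.

**Encodings.** Let $\mu$ be a distribution on the actions and $\sigma$ an order of $V$. An *encoding of $\mu$ along $\sigma$ with $D$ states* is a joint distribution of $Y$ and hidden variables $Z_0,\dots,Z_n$ such that:

- each $Z_j$ takes at most $D$ values;
- the marginal of $Y$ is $\mu$;
- the joint distribution is proportional to $\prod_{j=1}^n\varphi_j(z_{j-1},y_{\sigma(j)},z_j)$ for some nonnegative factors $\varphi_j$.

Such an encoding attaches $\mu$ to a chain network that visits the actions in the order $\sigma$.

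**Definition.** A family of encodings of $\mu$, one for each order, is *order-independent* if the joint distribution of $(Y,Z_j)$ depends on $\sigma$ only through the set $\{\sigma(1),\dots,\sigma(j)\}$.

The definition covers the following constructions.

1. *Aggregate events.* Suppose that for every $A\subseteq V$, the conditional distribution of $Y_{V\setminus A}$ given $Y_A$ takes at most $D$ different values. Let the hidden state be this conditional distribution. It determines the law of the next action, and together with that action it determines the next state. For the indicators of the values of an ordinary selector, $D=2$.

2. *Commuting matrices.* Suppose that $\mu(y)\propto u^{\mathsf T}\prod_iM_{i,y_i}\,v$, where $u$, $v$ and the $D\times D$ matrices are nonnegative, and matrices of different actions commute. Take the matrix entries as the factors, absorbing $u$ and $v$ into the first and last. The weight of $(y,z_j)$ is an entry of a prefix product times an entry of a suffix product, and neither depends on the internal order. This includes any constraint on a sum in a finite commutative monoid, such as a vector of counts or parities, even when the increments are random.

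3. *Conditioning.* A mixture of $K$ distributions, each with an order-independent family of $D$ states, has one with $KD$ states: add the index of the component to the state. This includes conditioning on a hidden cutset, and on the leaves of a tree-structured table.

## 3. Reasoning with a Voting Selector

The idea is to find a single candidate rule by a knockout vote, and to test Eq. 1 for that rule only. The vote is the majority algorithm of Boyer and Moore [2] in its mergeable form [1], applied to groups of $d$ actions.

Fix a rooted binary join tree of $\mathcal B\setminus\{S\}$ in which each action is assigned to its own leaf. Also fix a guess $H^*\in\mathcal H\cup\{\perp\}$, treating $\perp$ as the empty set. The actions below a tree node are summarized by five quantities:

| Component | Meaning |
|---|---|
| $L$ | Taken actions not yet placed in a group (fewer than $d$) |
| $C$ | Current candidate, in $\mathcal H\cup\{\perp\}$ |
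| $c$ | Number of uncancelled votes for $C$ |
| $t$ | Number of taken actions |
| $o$ | Number of taken actions outside $H^*$ |

A leaf whose action $i$ is taken has summary $(\{i\},\perp,0,1,[i\notin H^*])$. Every other leaf has summary $(\emptyset,\perp,0,0,0)$.

Two tallies $(C,c)$ and $(C',c')$ *combine* into $(C,c+c')$ if $C=C'$. Otherwise they combine into $(C,c-c')$ if $c\ge c'$, and into $(C',c'-c)$ if $c<c'$.

To merge two summaries, add their values of $t$ and of $o$, combine their tallies, and take the union of their sets $L$. If the union has at least $d$ elements, remove its $d$ smallest as a group. The group votes for the unique rule that contains it, or for $\perp$ if there is none. This vote is combined into the tally with count 1.

The number of possible summaries is at most $K=(N+1)(n+1)^{d+2}$.

**Lemma 1** *If rule $H$ fires on $y$, then the candidate at the root is $H$. In particular, at most one rule fires.*

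**Proof:** By induction, the votes cast below a node split into $c$ votes for $C$ and pairs of unequal votes. So a rule with a strict majority of all votes is the candidate at the root. There are exactly $\lfloor|y|/d\rfloor$ groups. At most $|y\setminus H|$ of them contain an action outside $H$, and the others vote for $H$. By Eq. 1, these form a strict majority. □

```
Tree+VotingSelector
for each guess H* and each value s in {H*, ⊥} allowed by the evidence do
    Fix S = s in the tables of the children of S.
    Index each join-tree message also by the summary of the actions below it.
    At the root, keep only the summaries with C = H* whose verdict is s,
        where the verdict is H* if 2o < floor(t/d), and ⊥ otherwise.
    Propagate, using sum-product (updating) or max-product (revision).
Add the results and normalize (updating), or take the best one (revision).
```

*Figure 1: Algorithm for networks with a voting selector.*

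**Theorem 1** *Let $S$ be a voting selector with $N$ rules and fixed group size $d$.*

*(a) Suppose that $\mathcal B\setminus\{S\}$ has $M$ nodes, bounded treewidth and bounded domains. Then* Tree+VotingSelector *performs belief updating and belief revision with $O(MNK^2)$ operations, and never subtracts probabilities.*

*(b) The uniform distribution on $\{y:S(y)=\perp\}$ has, along every order, an encoding with $(N+1)K$ states and $0/1$ factors. For the line selector this is $(n+1)^6$ states.*

**Proof:** Given the tree and $H^*$, every summary is a function of $y$, and the candidate does not depend on $H^*$. So each $y$ passes the root test for exactly one pair $(H^*,s)$. By Lemma 1, this pair has $s=S(y)$. The runs therefore partition the complete assignments, and adding or maximizing over them is correct.

There are $O(N)$ runs. Each is a division-free join-tree propagation [14], in which each of the $O(M)$ clusters loops over at most $K^2$ pairs of summaries. This proves (a).

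For (b), merge the actions one at a time in the given order. Let $Z_j$ consist of $H^*$ and the summary of the first $j$ actions. The factors enforce the initial summary, the merge rule, and the root test with $s=\perp$. Each $y$ with $S(y)=\perp$ has exactly one sequence of states of weight 1, and any other $y$ has none. □

These states are order-dependent, since the order determines which actions are grouped and which are left over.

### 3.1 Extensions

The method is not limited to rules with small intersections. Consider $N$ linear rules with integer weights $w_j(i)\in[-B,B]$, where rule $j$ fires if $w_j(y)=\sum_{i\in y}w_j(i)>0$. Call the rules *mutually exclusive with margin $\varepsilon\in(0,1]$* if $w_j(y)>0$ implies $w_{j'}(y)\le-\varepsilon B|y|$ for all $j'\ne j$.

**Theorem 2** *Let $S$ report which of $N$ linear rules fires, where the rules are mutually exclusive with margin $\varepsilon$. Suppose that $\mathcal B\setminus\{S\}$ has $M$ nodes, bounded treewidth and bounded domains. Then belief updating and belief revision can be performed, without subtracting probabilities, with*

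$$M\cdot B^{O(1)}\exp\!\big(O(\varepsilon^{-2}\log^4(2n)\log(2N))\big)$$

*operations.*

The proof replaces the vote by a deterministic sample, and appears in the Appendix.

## 4. A Lower Bound for Order-Independent States

Let $S$ be the line selector, and let $\mu$ be any distribution with support $\{y:S(y)=\perp\}$. Suppose that $\mu$ has an order-independent family of encodings with $D$ states, and put $k=\ln(2D)$.

The argument runs as follows. An order-independent state does not know which point was read last, or which will be read next. When the points are read in random order, it therefore carries little information about these two points. We can then move most points onto a common line while hardly changing the distribution of any single state. Splicing the modified steps together gives an assignment of positive probability on which a rule fires.

### 4.1 A random path

Let $m$ be the largest multiple of 20 with $1280m^2\le p$, and assume that $p$ is large enough for $m\ge20$. Put $h=1280m$. Choose $m$ disjoint *strips* $B_1,\dots,B_m$, each consisting of $h$ full columns of the plane.

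Let $U$ be the distribution of $x=(x_1,\dots,x_m)$ in which the $x_i$ are independent and $x_i$ is uniform in $B_i$. We regard $x$ as the assignment in which exactly these $m$ actions are taken. By Eq. 1, a line fires on $x$ exactly when it misses fewer than $m/4$ of the points.

A fixed non-vertical line contains each $x_i$ with probability $1/p$. Hence

$$U(S\ne\perp)\le p^2\,2^m\,p^{-3m/4}\le\tfrac12. \tag{2}$$

Consider the following experiment, whose probabilities we denote by $P$.

1. Draw $x$ from $U$ conditioned on $S(x)=\perp$. Then $\mu(x)>0$.
2. Independently, draw a uniform permutation $\pi$ of the strips. It defines an order of $V$: first the points outside the strips, then $B_{\pi(1)},\dots,B_{\pi(m)}$, each part in a fixed internal order.
3. Draw the hidden variables from the encoding along this order, conditioned on $Y=x$.

For $0\le s\le m$, let $I_s=\{\pi(1),\dots,\pi(s)\}$. Let $W_s$ be the pair consisting of $I_s$ and the hidden state after $s$ strips. *Step $s$* is the triple $(W_{s-1},x_{\pi(s)},W_s)$.

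The experiment defines a layered multigraph $G$. Its nodes at level $s$ are the values of $W_s$ that have positive probability. Its edges are the values $(w,a,w')$ of the steps that have positive probability. We write $P(w)$ and $P(e)$ for the probabilities of a node and of an edge.

A *full path* runs from level 0 to level $m$. It names one point in each strip, and so defines an assignment. Its edges may come from different orders and different values of $x$. Nevertheless:

**Lemma 2** *The assignment $y$ defined by any full path of $G$ satisfies $S(y)=\perp$.*

The proofs of Lemmas 2, 3 and 5 are in the Appendix.

### 4.2 Most steps are flat

By order-independence, the law of the state after $s$ strips, given $x$ and $\pi$, depends only on $x$ and $I_s$. The joint probability of $x$, $\pi$ and that state therefore depends on $\pi$ only through $I_s$. This gives the property on which the proof rests:

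> (★) Given $W_s$, the permutation $\pi$ is independent of $x$. Moreover, $\pi(s)$ is uniform in $I_s$, and $\pi(s+1)$ is uniform in the complement of $I_s$.

For a node $w$ at level $s$ and a point $a\in B_i$, define

$$r_w(a)=hp\cdot P(x_i=a\mid W_s=w).$$

This is the posterior probability of $a$, relative to the uniform distribution on its strip. An edge $(w,a,w')$ is *flat* if $r_w(a)\le2$ and $r_{w'}(a)\le2$.

**Lemma 3** *The probability that step $s$ is not flat is at most $6k/s+6k/(m-s+1)$.*

Call $s$ a *middle step* if $m/20<s\le19m/20$. By Lemma 3, a middle step fails to be flat with probability at most $240k/m$.

### 4.3 Moving the flat steps onto a line

For a non-vertical line $\ell$, give each edge $e=(w,a,w')$ the weight

$$F_\ell(e)=\begin{cases}p\cdot[a\in\ell]\cdot P(e), & e\text{ is a flat edge of a middle step},\\ P(e), & \text{otherwise.}\end{cases}$$

An edge of positive weight whose point is off $\ell$ either belongs to one of the $m/10$ outer steps, or is not flat. Thus, for every $\ell$,

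$$\sum_{e=(w,a,w'):\ a\notin\ell}F_\ell(e)\le \frac m{10}+240k. \tag{3}$$

Let $\mathrm{in}(w)$ and $\mathrm{out}(w)$ be the total weights of the edges entering and leaving $w$. Under $P$, both would equal $P(w)$. Define the *imbalance*

$$\Delta(\ell)=\sum_{w\text{ at levels }\ge1}|\mathrm{in}(w)-P(w)|\;+\sum_{w\text{ at levels }<m}|\mathrm{out}(w)-P(w)|.$$

**Lemma 4** *Some non-vertical line $\ell$ has $\Delta(\ell)\le1/4$.*

**Proof:** Choose $\ell$ uniformly among the non-vertical lines. Its heights $\ell(c)$ in the different columns $c$ are uniform and pairwise independent.

Only middle steps contribute to $\Delta$. Fix a middle step $s$ and a node $w$ at level $s$, and let

$$\phi(a)=P(\text{step }s\text{ is flat and its point is }a\mid W_s=w).$$

The function $\phi$ is supported on the $sh$ columns of the strips that have been read at $w$. It vanishes when $r_w(a)>2$. Otherwise, (★) gives $\phi(a)\le r_w(a)/(shp)\le2/(shp)$.

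By the definition of $F_\ell$,

$$\frac{\mathrm{in}(w)-P(w)}{P(w)}=\sum_c p\,\phi(c,\ell(c))-\sum_a\phi(a).$$

The second sum is the expectation of the first. The first has $sh$ pairwise independent terms, each lying in $[0,2/(sh)]$, so its variance is at most $1/(sh)$. Therefore

$$\mathbb E_\ell\,|\mathrm{in}(w)-P(w)|\le\frac{P(w)}{\sqrt{sh}}.$$

For a node $w$ at level $s-1$, apply the same argument to the $m-s+1$ unread strips. It gives

$$\mathbb E_\ell\,|\mathrm{out}(w)-P(w)|\le\frac{P(w)}{\sqrt{(m-s+1)h}}.$$

Both $s$ and $m-s+1$ exceed $m/20$, and the values $P(w)$ sum to 1 on each level. Hence

$$\mathbb E_\ell\,\Delta(\ell)\le2m\sqrt{\frac{20}{mh}}=\frac14.\qquad□$$

### 4.4 The lower bound

A small imbalance means that most of the weight can be routed along full paths.

**Lemma 5** *There is a nonnegative measure on the full paths of $G$, of total mass at least $1-\Delta(\ell)$, in which the paths through any edge $e$ have mass at most $F_\ell(e)$.*

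**Theorem 3** *Let $S$ be the line selector on $n=p^2$ actions, and let $\mu$ be any distribution with support $\{y:S(y)=\perp\}$. Every order-independent family of encodings of $\mu$ has $2^{\Omega(n^{1/4})}$ states.*

**Proof:** Suppose that $k\le m/4800$. Take the line $\ell$ of Lemma 4 and the measure of Lemma 5, which has mass at least $3/4$.

By Eq. 3, the edges whose points are off $\ell$ have total weight at most $3m/20$. So some full path has at most

$$\frac{3m/20}{3/4}=\frac m5<\frac m4$$

points off $\ell$. The line $\ell$ fires on the assignment of this path, contradicting Lemma 2.

Thus $\ln(2D)>m/4800$, and $m=\Theta(\sqrt p)=\Theta(n^{1/4})$. □

## 5. Discussion

### 5.1 Applications of the lower bound

Theorem 3 applies to all three constructions of Section 2. For the line selector, the constraint $S=\perp$ therefore has no small description by aggregate events and counters, even after conditioning on a hidden variable with subexponentially many (that is, $2^{o(n^{1/4})}$) values. We give two further consequences.

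A multilinear *read-once oblivious algebraic branching program* (ROABP) of width $D$ computes a polynomial $u^{\mathsf T}\prod_i(M_{i,0}+\xi_iM_{i,1})\,v$, where the product of the $D\times D$ matrices is taken in a specified order. It is *commutative* if all the matrices commute. It is *monotone* if $u$, $v$ and the matrices are nonnegative.

**Corollary 1** *For the line selector, let $f=\sum_{y:S(y)=\perp}\prod_{i\in y}\xi_i$. In every order, $f$ has a monotone ROABP of width $(n+1)^6$. It also has a commutative ROABP of polynomial width over the reals. However, every ROABP for $f$ that is both monotone and commutative has width $2^{\Omega(n^{1/4})}$.*

**Proof:** The first claim is Theorem 1(b). The last is Theorem 3 applied to construction 2.

For the second, write $[S=\perp]=1-\sum_\ell[S=\ell]$. Each $[S=\ell]$ is a function of $|y\cap\ell|$ and $|y\setminus\ell|$. By Vandermonde interpolation, it is a linear combination of the functions $a^{|y\cap\ell|}b^{|y\setminus\ell|}$ with $a,b\in\{1,\dots,n+1\}$. So $f$ is a signed sum of polynomially many products of univariate factors, and is computed by diagonal matrices. □

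An *adaptive sketching algorithm* learns about $y$ in rounds. In each round it chooses a finite commutative monoid $\Gamma$ and elements $\gamma_i\in\Gamma$, and receives $\sum_{i\in y}\gamma_i$ at a cost of $\log_2|\Gamma|$ bits. Linear sketches over finite groups and cardinality queries are special cases.

**Corollary 2** *For the line selector, a deterministic algorithm can decide whether $S(y)=\perp$ with $O(\log n)$ bits of memory and two passes over a list of the elements of $y$. Every deterministic adaptive sketching algorithm for this problem has worst-case cost $\Omega(n^{1/4})$, whatever its number of rounds.*

**Proof:** The first pass finds the candidate of Section 3, and the second tests Eq. 1.

A sketching algorithm of cost $b$ has at most $2^b$ transcripts, by Kraft's inequality. The inputs that yield a given transcript are described by one sum in a product monoid with at most $2^b$ elements. Constructions 2 and 3 then give an order-independent family with at most $4^b$ states, and Theorem 3 applies. □

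### 5.2 Related work

The selectors of [7] and the question of other forms of mutual exclusion are our starting point. Cohen et al. [3] study global constraints whose partial assignments fall into few equivalence classes, and show that counting, table and negative constraints qualify. De Colnet, Szeider and Zhang [6] compile constraints that have narrow decision diagrams in every order, and count faster when the constraints have commutative transition systems. Niepert and Van den Broeck [12] derive tractability from sufficient statistics of exchangeable variables.

Equivalence classes and counts are order-independent states. It is noted in [6] that DNF formulas have small structured circuits for every variable tree although their decision diagrams may be large. The models of a DNF formula are still the support of a small mixture of products, so this example falls under construction 3. We know of no earlier constraint that has small encodings along every order and provably has no small order-independent family.

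Ramya and Tengse [13] compare any-order, commutative and diagonal ROABPs, and consider whether these classes can be separated. Corollary 1 separates the first two in the monotone setting. It gives no separation for programs with signed coefficients. That subtraction can give exponential savings in general arithmetic circuits is a theorem of Valiant [15].

For streams with deletions, Li, Nguyen and Woodruff [10] showed that algorithms for very long streams can be replaced by linear sketches. Kallaugher and Price [9] separate the two models for a promise problem on restricted streams, and prove an equivalence for deterministic computation of total functions with deletions. Feldman et al. [8] convert deterministic one-pass algorithms for symmetric total functions into mergeable ones. Corollary 2 shows that a total function with a two-pass mergeable algorithm may still have no small deterministic sketch.

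The summaries in Section 3 adapt known tools: majority voting [2], and merging and halving of samples [1, 11]. The entropy inequalities used for Lemma 3 are standard [4]. The new part of the lower bound is the use of (★) at both ends of each step, which allows the steps to be modified separately and then spliced.

### 5.3 Possible generalizations

The exponent $1/4$ may not be optimal. No line fires when more than $2p$ actions are taken, so remembering up to $2p$ points gives an order-independent family with $2^{O(\sqrt n\log n)}$ states. We do not know where between these bounds the truth lies.

Our proof uses posterior distributions of the hidden states. It does not cover matrices that commute only over the Boolean or max-product semiring.

It also remains open to characterize the constraints that have small encodings along every order. One may ask, in addition, whether all of them can be combined with networks that have large treewidth but small arithmetic circuits [5].

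## 6. Summary

Voting selectors with a fixed group size are a form of mutual exclusion that can be exploited in polynomial time, for both updating and revision, whenever the rest of the network has bounded treewidth and bounded domains. For the line selector, polynomially many hidden states suffice along every order, while order-independent hidden states must number $2^{\Omega(n^{1/4})}$. Aggregate events, counters and conditioning therefore do not exhaust the subtraction-free uses of mutual exclusion.

## Appendix

**Proof of Lemma 2:** For a set $I$ of strips, let $A(I)$ consist of these strips and all points outside the strips. For a node $w=(I,z)$, let $X(w)$ be the set of assignments to $A(I)$ that occur with positive probability together with state $z$, in an encoding whose order begins with $A(I)$. By order-independence, $X(w)$ is the same for all such orders.

Let $(w,a,w')$ be an edge, with $w=(I,z)$, $w'=(I\cup\{i\},z')$ and $a\in B_i$. Let $\delta_a$ be the assignment to $B_i$ that takes only $a$. We claim that $u\in X(w)$ implies $(u,\delta_a)\in X(w')$.

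Since the edge has positive probability, there is an order beginning with $A(I)$ and then $B_i$, whose encoding has a positive configuration containing $z$, $\delta_a$ and $z'$. Since $u\in X(w)$, the same encoding has a positive configuration containing $u$ and $z$. Follow the second configuration up to the state $z$, and the first from there on. Every factor $\varphi_j$ remains positive, which proves the claim.

For every node $w$ at level 0, the set $X(w)$ contains the assignment that takes no action. By induction, the assignment $y$ of a full path lies in $X(w)$ for its last node $w$. Hence $\mu(y)>0$, and so $S(y)=\perp$. □

**Proof of Lemma 3:** Fix a level $s$ and condition on $I_s=I$, which is independent of $x$. Let $Z$ be the state at that level. By Eq. 2, $P(x)\le2U(x)$, so

$$P(x\mid Z=z)\le \frac{2U(x)}{P(Z=z)}.$$

With natural logarithms, the expected relative entropy of $P(x\mid Z)$ from $U$ is therefore at most $\ln2+H(Z)\le k$.

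Let $U_i$ be uniform on $B_i$. Subadditivity of entropy gives

$$\sum_{i=1}^m\mathbb E\;\mathrm{KL}\big(P(x_i\mid W_s)\,\|\,U_i\big)\le k.$$

For a node $w$, write $r=r_w$. The $i$-th relative entropy equals $\mathbb E_{U_i}[r\ln r-r+1]$. The integrand is nonnegative. For $r>2$ it is at least $r(\ln2-\frac12)\ge r/6$, because $\ln r-1+1/r$ is increasing for $r>1$. Hence, for every $I$,

$$\sum_{i=1}^mP\big(r_{W_s}(x_i)>2\mid I_s=I\big)\le6k.$$

By (★), $\pi(s)$ is uniform among $s$ indices and independent of $x$, given $W_s$. Therefore

$$P\big(r_{W_s}(x_{\pi(s)})>2\big)\le\frac{6k}{s}.$$

Applying (★) at level $s-1$, where $\pi(s)$ is uniform among $m-s+1$ indices, gives

$$P\big(r_{W_{s-1}}(x_{\pi(s)})>2\big)\le\frac{6k}{m-s+1}.$$

Adding the two bounds proves the lemma. □

**Proof of Lemma 5:** We define a random walk, level by level, that may be killed. It starts at a node $w$ of level 0 with probability $P(w)$. Let $\tau(w)$ be the probability that it reaches $w$. If $\tau(w)>0$, the walk leaves $w$ along the edge $e$ with probability

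$$\frac{F_\ell(e)}{\max(\tau(w),\mathrm{out}(w))},$$

and it is killed with the remaining probability.

The walk uses $e$ with probability at most $F_\ell(e)$. Hence $\tau(w)\le\mathrm{in}(w)$ at levels 1 and above. The probability of being killed at a node $w$ below level $m$ is $\max(0,\tau(w)-\mathrm{out}(w))$. At level 0 this is at most $|\mathrm{out}(w)-P(w)|$. At the later levels it is at most $|\mathrm{in}(w)-P(w)|+|\mathrm{out}(w)-P(w)|$.

The walk therefore reaches level $m$ with probability at least $1-\Delta(\ell)$. The surviving walks give the required measure. □

**Proof of Theorem 2:** Put $\lambda=\lfloor\log_2n\rfloor+1$, and let $\kappa$ be the least integer greater than $8\lambda^2\varepsilon^{-2}\ln(4N)$.

A summary consists of the exact score of the guessed rule, together with sets $L_0,\dots,L_{\lambda-1}$ of fewer than $2\kappa$ actions each. The *estimate* of rule $j$ is $\sum_g2^gw_j(L_g)$. A taken action starts in $L_0$.

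To merge two summaries, add the scores and unite the corresponding sets. While some $L_g$ has at least $2\kappa$ elements, take the least such $g$, remove the $2\kappa$ smallest elements and pair them up. Move one element of each pair to $L_{g+1}$ and discard the other. This preserves $\sum_g2^g|L_g|$, which is at most $n$, so $\lambda$ sets suffice.

Suppose that the moved element of each pair is chosen at random. For each rule, the difference between the moved and the discarded weight is a sum of $\kappa$ independent mean-zero terms in $[-2B,2B]$. By Hoeffding's inequality and a union bound, some choice makes all $N$ differences at most $B\sqrt{8\kappa\ln(4N)}$ in absolute value. Use the first such choice, found by exhaustive search.

At most $|y|/2^g$ actions ever enter level $g$, so there are at most $|y|/(2^{g+1}\kappa)$ halvings at that level. Each changes an estimate by at most $2^gB\sqrt{8\kappa\ln(4N)}$. For nonempty $y$, the total error of each estimate is thus at most

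$$\lambda B|y|\sqrt{2\ln(4N)/\kappa}<\varepsilon B|y|/2.$$

If a rule fires, it therefore has the strictly largest estimate. Take the rule with the largest estimate as the candidate, breaking ties by index, and let the sign of its exact score give the verdict.

The proof of Theorem 1(a) now applies with at most $(2Bn+1)(n+1)^{2\kappa\lambda}$ summaries. The exhaustive searches fit within the stated bound. □
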